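\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\GLERP}{\operatorname{GLERP}}
\newcommand{\GIDER}{\operatorname{GIDER}}
\newcommand{\AIDER}{\operatorname{AIDER}}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
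\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Geodesic Interpolation on the Grassmann Manifold at Nonuniform Nodes:\\ Askey--Wilson Stencils, Order Reduction, and an Aitken Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The interpolant \(\GIDER_n\) is Neville's algorithm on the Grassmann manifold \(\Gr(r,m)\), with geodesics in place of straight lines. It is known to have local order \(n+1\) at equally spaced nodes. This article finds all increasing node patterns with that property. For \(n\ge4\) and \(m\ge3\), a fixed pattern \(s_0<\dots<s_n\), scaled by \(h\to0\), gives order \(n+1\) for all \(C^{n+1}\) curves if and only if the ratio \((s_{j+3}-s_j)/(s_{j+2}-s_{j+1})\) does not depend on \(j\). These patterns are the Askey--Wilson lattices, which include equally spaced, geometric and Chebyshev nodes. On them we prove an explicit error bound for short intervals, with a constant independent of the nodes and of \(r\) and \(m\). For almost every pattern the order is only four, however large \(n\ge 4\) is, and we compute the curvature term responsible. We then show that the geodesic version of Aitken's algorithm, which has the same cost, attains order \(n+1\) at arbitrary distinct nodes. Its error bound contains only absolute constants and a derivative bound for the curve. In particular, it converges geometrically as \(n\to\infty\) for analytic curves on sufficiently short intervals.
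\end{abstract}

\section{Introduction}

Families of subspaces depending on a parameter occur in reduced-order modeling, signal processing and data analysis. They are curves on the Grassmann manifold \(\Gr(r,m)\), and they are often known only at a few parameter values. A convenient way to interpolate them is to take a Euclidean algorithm built from two-point affine combinations and to perform each combination along a geodesic. Since samples are rarely equally spaced, one needs to know whether the resulting method keeps its order at nonuniform nodes.

The geodesic form of Neville's algorithm on \(\Gr(r,m)\) was proposed by Mosquera, El Hamidi, Hamdouni and Falaize \cite{Mosquera}, who applied it at nonuniform nodes. Leung \cite{LeungGrassmann} calls it \(\GIDER_n\). His main result \cite[Theorem~5.4]{LeungGrassmann} is that, for a \(C^{n+1}\) curve sampled at \(t_j=t_0+jh\), the error is \(\mathcal{O}(h^{n+1})\) under a normal-neighborhood assumption. The papers \cite{LeungSphere,LeungBCH} obtain the same order for the related spherical scheme of \cite{FongLeung}, again at equally spaced nodes. Other constructions have optimal order at general nodes, notably interpolation in one tangent space \cite{Zimmermann,Jacobsson} and interpolation by Riemannian centers of mass \cite{GHS}. The first needs a reference point, and the second needs the solution of a nonlinear equation. Among finite geodesic recursions, a cubic Hermite scheme of De Casteljau type is known to have order four \cite{SeguinKressner}. We know of no earlier all-order analysis of the geodesic Neville recursion at nonuniform nodes.

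The first contribution is an extension of Leung's theorem to all increasing nodes that satisfy
\begin{equation}\label{eq:AW}
    t_{j+3}-t_j=\mu\,(t_{j+2}-t_{j+1}),\qquad 0\le j\le n-3,
\end{equation}
for some number \(\mu\). We call these nodes Askey--Wilson stencils. Let \(\Lambda\) bound the first \(n+1\) derivatives of the curve \(\gamma\) in the sense of Assumption~\ref{assump:regularity}, and let the nodes and the target \(t\) lie in an interval of length \(H\). Theorem~\ref{thm:accuracy} gives
\[
    d_{\Gr}\bigl(\gamma(t),\GIDER_n(t)\bigr)
    \le\prod_{j=0}^n\bigl(K_n\Lambda|t-t_j|\bigr),
    \qquad K_n=32\cdot5^n,
\]
whenever \(K_n\Lambda H<1\). No assumption is made on the intermediate subspaces or on the mesh ratio.

The second contribution is the converse, for \(n\ge4\) and \(m\ge3\). If a fixed increasing pattern gives an error \(o(h^n)\) at even one non-nodal target for all analytic curves, then it satisfies \eqref{eq:AW} (Theorem~\ref{thm:classification}). For almost every pattern the worst-case order is exactly four (Corollary~\ref{cor:generic}). This already happens when only the last node of a uniform stencil is displaced by a fixed fraction of the spacing. For smooth curves, the classification holds on every Riemannian manifold that is not flat (Proposition~\ref{prop:general}).

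The third contribution removes the restriction on the nodes by changing the order of the geodesic steps. Let \(\AIDER_n\) denote the geodesic form of Aitken's algorithm \cite{Aitken}. For arbitrary distinct nodes, in any order, Theorem~\ref{thm:aitken} gives
\[
    d_{\Gr}\bigl(\gamma(t),\AIDER_n(t)\bigr)
    \le\prod_{j=0}^n\bigl(80\Lambda|t-t_j|\bigr)
\]
whenever \(128\Lambda H\le1\). The constants no longer depend on \(n\). Thus the algorithms of Neville and Aitken, which produce the same polynomial in a vector space, can have different orders on a curved space.

Several ingredients are borrowed. The step from \(n+1\) zeros of the error to order \(n+1\) is classical and is also used in \cite{LeungGrassmann}. The cubic expansion of a geodesic step appears for the sphere in \cite{LeungSphere,LeungBCH}. Sequences satisfying \eqref{eq:AW} underlie the Askey--Wilson divided difference \cite{AskeyWilson} and are called recurrent in \cite{Terwilliger}. Their description by a conic, which guides Lemma~\ref{lemma:conic}, is taken from Magnus \cite{Magnus}. The proof of Theorem~\ref{thm:aitken} is in the spirit of the Schur--Nevanlinna algorithm.

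Section~\ref{sec:background} sets up matrix coordinates for geodesic interpolation, and Section~\ref{sec:gider} introduces the recursion and the stencils. Section~\ref{sec:accuracy} proves the error bound for \(\GIDER_n\). Section~\ref{sec:reduction} proves the order reduction and the classification. Section~\ref{sec:aitken} treats \(\AIDER_n\). Section~\ref{sec:comparison} compares the results, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

This section expresses geodesic interpolation by the matrix exponential and logarithm. The formula extends to complex matrices, which makes Cauchy's estimate and the Schwarz lemma available. We use these two results and the maximum principle for matrix-valued functions; they follow from the scalar versions by applying linear functionals of norm one. Throughout, \(1\le r\le m-1\), the norm \(\norm{\cdot}\) is the Frobenius norm, and \(f[z_0,\dots,z_k]\) denotes a divided difference.

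\subsection{Geometry of the Grassmann Manifold}

We give \(\Gr(r,m)\) its canonical metric \cite{EAS}. Two subspaces with principal angles \(\theta_1,\dots,\theta_r\in[0,\pi/2]\) are at distance \(d_{\Gr}=(\sum_i\theta_i^2)^{1/2}\). Following \cite{LeungGrassmann}, we write
\[
    \GLERP(\cY_0,\cY_1;\lambda)=\Exp_{\cY_0}\bigl(\lambda\Log_{\cY_0}\cY_1\bigr),
    \qquad\lambda\in\bR.
\]
We call such a step \emph{admissible} if all principal angles between \(\cY_0\) and \(\cY_1\) are smaller than \(\pi/2\). The minimizing geodesic is then unique, and the step is defined for every real \(\lambda\).

If the columns of \(Y\) are an orthonormal basis of \(\cY\), then \(S(\cY)=2YY^T-I\) is the reflection in \(\cY\). It is orthogonal, equals its own inverse, and does not depend on the basis. The next lemma is standard. Matrix logarithms are always defined by the power series about \(I\).

\begin{lemma}[Reflection form of GLERP]\label{lemma:reflection}
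Let \(S_i=S(\cY_i)\), \(i=0,1\). Then \(d_{\Gr}(\cY_0,\cY_1)\le\norm{S_1-S_0}\). If \(\norm{S_1-S_0}<1\), the step from \(\cY_0\) to \(\cY_1\) is admissible and
\[
    S\bigl(\GLERP(\cY_0,\cY_1;\lambda)\bigr)=\exp\bigl(\lambda\log(S_1S_0)\bigr)S_0.
\]
\end{lemma}

\begin{proof}
The principal vectors split \(\bR^m\) orthogonally into a subspace on which \(S_0=S_1\) and one plane for each nonzero principal angle \(\theta_i\). In that plane the two subspaces are lines at angle \(\theta_i\), and \(S_1S_0\) is the rotation by \(2\theta_i\). Hence
\[
    \norm{S_1-S_0}^2=\norm{S_1S_0-I}^2=8\sum_i\sin^2\theta_i\ge\sum_i\theta_i^2.
\]
If this is less than one, every \(\theta_i\) is less than \(\pi/2\). The geodesic turns the \(i\)-th line by \(\lambda\theta_i\). The reflection in the turned line is \(S_0\) followed by the rotation by \(2\lambda\theta_i\), which gives the formula.
\end{proof}

\subsection{GLERP in Reflection Coordinates}

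Fix a subspace \(\cY_\ast\), which will later be the exact value \(\gamma(t)\), and put
\[
    X(\cY)=S(\cY)S(\cY_\ast)-I.
\]
Then \(\norm{X(\cY)}=\norm{S(\cY)-S(\cY_\ast)}\), so that
\begin{equation}\label{eq:distance}
    d_{\Gr}(\cY,\cY_\ast)\le\norm{X(\cY)}.
\end{equation}
For \(x,y\in\bC^{m\times m}\) with \(\norm x,\norm y\le1/8\), and for \(\lambda\in\bC\), define
\[
    \Delta(x,y)=\log\bigl((I+y)(I+x)^{-1}\bigr),
    \qquad
    g(x,y;\lambda)=\exp\bigl(\lambda\Delta(x,y)\bigr)(I+x)-I.
\]

\begin{lemma}[Complex extension of GLERP]\label{lemma:g}
The map \(\Delta\) is holomorphic near the set \(\norm x,\norm y\le1/8\), and \(\Delta(x,x)=0\). On this set the following statements hold.
\begin{enumerate}[(a)]
\item \(g(x,y;0)=x\), \(g(x,y;1)=y\), \(g(x,x;\lambda)=x\), and \(g(x,y;\lambda)=g(y,x;1-\lambda)\).
\item If \(|\lambda|\norm{y-x}\le1/4\), then \(\norm{g(x,y;\lambda)}\le\norm x+3|\lambda|\norm{y-x}\).
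\item If \(x=X(\cY_0)\), \(y=X(\cY_1)\) and \(\lambda\in\bR\), then the step is admissible and
\[
    X\bigl(\GLERP(\cY_0,\cY_1;\lambda)\bigr)=g(x,y;\lambda).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have \((I+y)(I+x)^{-1}=I+E\), where \(E=(y-x)(I+x)^{-1}\). The Frobenius norm is submultiplicative, so \(\norm E\le\frac87\norm{y-x}\le\frac27\). The logarithmic series therefore converges, and
\[
    \norm{\Delta(x,y)}\le\frac{\norm E}{1-\norm E}\le\frac85\norm{y-x}.
\]
Part (a) follows from \(\Delta(y,x)=-\Delta(x,y)\) and \(e^{\Delta(x,y)}(I+x)=I+y\). In (b) we have \(\norm{\lambda\Delta}\le2/5\), and hence \(\norm{e^{\lambda\Delta}-I}\le e^{2/5}\norm{\lambda\Delta}\le\frac32\norm{\lambda\Delta}\). Consequently,
\[
    \norm{g(x,y;\lambda)-x}
    =\norm{(e^{\lambda\Delta}-I)(I+x)}
    \le\tfrac98\cdot\tfrac32\cdot\tfrac85\,|\lambda|\norm{y-x}
    \le3|\lambda|\norm{y-x}.
\]
In (c), \(\norm{S_1-S_0}=\norm{y-x}\le1/4\) and \((I+y)(I+x)^{-1}=S_1S_0\). Now apply Lemma~\ref{lemma:reflection}.
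\end{proof}

\section{Recursive GIDER Interpolation at Nonuniform Nodes}\label{sec:gider}

We now recall the recursion of \cite{Mosquera,LeungGrassmann} and isolate the property of the nodes that its analysis needs. The data are \(\cY_j=\gamma(t_j)\), and \(n\ge1\).

\begin{definition}[\(\GIDER_n\)]
Let \(t_0<\dots<t_n\). Starting from \(\cI_j^0(t)=\cY_j\), form
\[
    \cI_j^k(t)=\GLERP\Bigl(\cI_j^{k-1}(t),\cI_{j+1}^{k-1}(t);\frac{t-t_j}{t_{j+k}-t_j}\Bigr),
    \qquad1\le k\le n,\quad0\le j\le n-k.
\]
The interpolant is \(\GIDER_n(t)=\cI_0^n(t)\).
\end{definition}

\subsection{Askey--Wilson Stencils}

\begin{definition}[Askey--Wilson stencil]
An increasing sequence \(t_0<\dots<t_n\) is an \emph{Askey--Wilson stencil} if \eqref{eq:AW} holds for some \(\mu\).
\end{definition}

The condition is invariant under translation and scaling, and every increasing sequence satisfies it when \(n\le3\). For \(n\ge3\) we necessarily have \(\mu>1\). The characteristic polynomial of \eqref{eq:AW} is \((z-1)(z^2-(\mu-1)z+1)\), so the stencils are the increasing sequences of the forms
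\[
    t_j=
    \begin{cases}
        A+B\cos(j\theta+\theta_0),&\mu=1+2\cos\theta\in(1,3),\\
        A+Bj+Cj^2,&\mu=3,\\
        A+Bq^j+Cq^{-j},&\mu=1+q+q^{-1}>3.
    \end{cases}
\]
Examples are equally spaced nodes, geometric progressions, and the Chebyshev points \(-\cos\frac{j\pi}{n}\) and \(-\cos\frac{(2j+1)\pi}{2n+2}\).

\subsection{Reversal Property}

Fix an Askey--Wilson stencil and its \(\mu\), taking \(\mu=3\) if \(n\le2\). For \(0\le k\le n\), let
\[
    V_k=\bigl\{\ell=(\ell_0,\dots,\ell_k)\in\bC^{k+1}:
    \ell_{j+3}-\ell_j=\mu(\ell_{j+2}-\ell_{j+1})\text{ for }0\le j\le k-3\bigr\},
\]
with the maximum norm \(|\ell|\). This space contains \(\one=(1,\dots,1)\) and any \(k+1\) consecutive nodes. For \(k\ge1\), write
\[
    \ell^\ast=(\ell_k,\dots,\ell_0),\qquad
    \ell'=(\ell_0,\dots,\ell_{k-1}),\qquad
    \ell''=(\ell_1,\dots,\ell_k).
\]
If \(\ell\in V_k\), then \(\ell^\ast\in V_k\) and \(\ell',\ell''\in V_{k-1}\).

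\begin{prop}[Reversal property]\label{prop:reversal}
For \(1\le k\le n\) and \(\ell\in V_k\),
\[
    |\ell-\ell^\ast|=|\ell_k-\ell_0|.
\]
\end{prop}

\begin{proof}
We first show that the subspace of \(e\in V_k\) with \(e^\ast=-e\) has dimension at most one. Let \(i=\lfloor k/2\rfloor\), and suppose that such an \(e\) has \(e_{i+1}=0\). If \(k=1\), then \(e=0\). If \(k=2i\), antisymmetry gives \(e_{i-1}=e_i=0\). If \(k=2i+1\ge3\), it gives \(e_i=0\), and the relation with \(j=i-1\) reads \(2e_{i+2}=0\). In the last two cases three consecutive entries vanish. The recurrence can be solved in both directions, so \(e=0\).

This subspace contains \(e=(t_0,\dots,t_k)-(t_k,\dots,t_0)\). The entries of \(e\) increase strictly and \(e_0=-e_k\), so \(|e|=|e_k|>0\). The vector \(\ell-\ell^\ast\) is a multiple of \(e\), and its last entry is \(\ell_k-\ell_0\).
\end{proof}

\section{Accuracy of \texorpdfstring{\(\GIDER_n\)}{GIDERn}}\label{sec:accuracy}

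The recursion divides by \(t_{j+k}-t_j\), which is small. We shall regard each entry of the tableau as a function of its nodes and show that, on \(V_k\), these divisions produce only removable singularities. The order then follows by counting zeros.

\begin{assump}[Regularity]\label{assump:regularity}
The distinct nodes \(t_0,\dots,t_n\) and the target \(t\) lie in a compact interval \(J\) of length \(H\). The curve \(\gamma:J\to\Gr(r,m)\) is such that \(S_\gamma=S\circ\gamma\) has a Lipschitz continuous \(n\)-th derivative. The number \(\Lambda>0\) satisfies
\[
    \norm{S_\gamma^{(k)}}\le k!\,\Lambda^k\quad\text{almost everywhere on }J,
    \qquad k=1,\dots,n+1.
\]
\end{assump}

Every \(C^{n+1}\) curve on a compact interval has such a \(\Lambda\), and the same \(\Lambda\) serves for all subintervals. From now on we put
\[
    \cY_\ast=\gamma(t),\qquad a_j=t_j-t,\qquad\rho=\frac1{16\Lambda}.
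\]
Two lemmas precede the theorem. The first replaces the curve by a polynomial with the same data, so that no further smoothness is needed. The second continues the tableau to complex nodes.

\begin{lemma}[Polynomial model]\label{lemma:model}
Let Assumption~\ref{assump:regularity} hold with \(H\le\rho\). There is a matrix polynomial \(p\) such that
\[
    p(0)=0,\qquad p(a_j)=X(\cY_j)\quad(0\le j\le n),\qquad
    \norm{p(z)}\le\tfrac18\quad(z\in\bC,\ |z|\le\rho).
\]
\end{lemma}

\begin{proof}
Let \(f(z)=X(\gamma(t+z))\), so that \(f(0)=0\). List the distinct elements of \(\{0,a_0,\dots,a_n\}\) as \(z_0=0,z_1,\dots,z_N\), where \(N\le n+1\). Let \(p\) interpolate \(f\) at these points:
\[
    p(z)=\sum_{k=1}^Nf[z_0,\dots,z_k]\prod_{i<k}(z-z_i).
\]
A divided difference of order \(k\) is a weighted average of \(f^{(k)}/k!\), so its norm is at most \(\Lambda^k\). Since \(|z_i|\le\rho\), for \(|z|\le\rho\) we obtain \(\norm{p(z)}\le\sum_{k\ge1}\Lambda^k\rho(2\rho)^{k-1}=1/14\).
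\end{proof}

\begin{lemma}[Holomorphic tableau]\label{lemma:tableau}
Let \(p\) be as in Lemma~\ref{lemma:model}, and let the nodes form an Askey--Wilson stencil. Put \(\rho_k=5^{-k}\rho\) and \(B_k=\{\ell\in V_k:|\ell|<\rho_k\}\). There are holomorphic maps \(F_k:B_k\to\bC^{m\times m}\), \(0\le k\le n\), with \(F_0=p\), such that
\begin{equation}\label{eq:Fprops}
    \norm{F_k}\le\tfrac18,\qquad F_k(0)=0,\qquad F_k(\ell^\ast)=F_k(\ell),
\end{equation}
and, for \(k\ge1\) and \(\ell_k\ne\ell_0\),
\begin{equation}\label{eq:Frec}
    F_k(\ell)=g\Bigl(F_{k-1}(\ell'),F_{k-1}(\ell'');\frac{-\ell_0}{\ell_k-\ell_0}\Bigr).
\end{equation}
Moreover, \(F_k(\ell)=0\) if the entries of \(\ell\) are distinct and one of them is zero.
\end{lemma}

\begin{proof}
The case \(k=0\) is Lemma~\ref{lemma:model}. Suppose that \(F_{k-1}\) has been constructed. For \(\ell\in V_k\) with \(|\ell|<5\rho_k\), let
\[
    x(\ell)=F_{k-1}(\ell'),\qquad y(\ell)=F_{k-1}(\ell'').
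\]
Since \((\ell^\ast)'=(\ell'')^\ast\), the symmetry of \(F_{k-1}\) gives
\begin{equation}\label{eq:swap}
    y(\ell)=x(\ell^\ast).
\end{equation}

The linear form \(\ell_k-\ell_0\) is not identically zero on \(V_k\). On its kernel we have \(\ell=\ell^\ast\), by Proposition~\ref{prop:reversal}. There \(x=y\), and so \(\Delta(x,y)=0\). It follows that
\[
    W(\ell)=\frac{\Delta(x(\ell),y(\ell))}{\ell_k-\ell_0}
\]
extends holomorphically across the kernel. Define
\[
    F_k(\ell)=\exp\bigl(-\ell_0W(\ell)\bigr)\bigl(I+x(\ell)\bigr)-I,\qquad\ell\in B_k.
\]
This map is holomorphic, vanishes at \(0\), and satisfies \eqref{eq:Frec}. Reversing \(\ell\) exchanges \(x\) and \(y\), and replaces \(\lambda=-\ell_0/(\ell_k-\ell_0)\) by \(1-\lambda\). Lemma~\ref{lemma:g}(a) and continuity therefore give \(F_k(\ell^\ast)=F_k(\ell)\).

We next bound \(F_k\). The map \(x\) vanishes at \(0\) and is bounded by \(1/8\) on the ball of radius \(5\rho_k\). Apply the Schwarz lemma and Cauchy's estimate along complex lines. On \(B_k\) they show that \(\norm x\le1/40\), and that the derivative of \(x\) in any unit direction has norm at most \(1/(32\rho_k)\). The segment from \(\ell\) to \(\ell^\ast\) lies in \(B_k\). By \eqref{eq:swap} and Proposition~\ref{prop:reversal},
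\[
    \norm{y(\ell)-x(\ell)}\le\frac{|\ell_k-\ell_0|}{32\rho_k},
    \qquad\text{so that}\qquad
    |\lambda|\norm{y(\ell)-x(\ell)}\le\frac{|\ell_0|}{32\rho_k}\le\frac1{32}.
\]
Lemma~\ref{lemma:g}(b) gives \(\norm{F_k}\le\frac1{40}+\frac3{32}<\frac18\) when \(\ell_k\ne\ell_0\), and the bound extends to \(B_k\) by continuity.

Finally, let \(\ell\) have distinct entries, one of which is zero. If \(\ell_0=0\), then \(\lambda=0\) and \(x=0\). If \(\ell_k=0\), then \(\lambda=1\) and \(y=0\). Otherwise \(x=y=0\). In each case \(F_k(\ell)=0\) by Lemma~\ref{lemma:g}(a).
\end{proof}

\begin{thm}[Accuracy of \(\GIDER_n\) on Askey--Wilson stencils]\label{thm:accuracy}
Let \(t_0<\dots<t_n\) be an Askey--Wilson stencil, let Assumption~\ref{assump:regularity} hold, and put \(K_n=32\cdot5^n\). If \(K_n\Lambda H<1\), then every step of the recursion is admissible and
\[
    d_{\Gr}\bigl(\gamma(t),\GIDER_n(t)\bigr)
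    \le\prod_{j=0}^n\bigl(K_n\Lambda|t-t_j|\bigr)
    \le(K_n\Lambda H)^{n+1}.
\]
\end{thm}

\begin{proof}
Put \(\varrho=\rho_n/2=1/(K_n\Lambda)\). The vector \(a=(a_0,\dots,a_n)\) belongs to \(V_n\), and \(|a|\le H<\varrho\). By \eqref{eq:Fprops}, \eqref{eq:Frec}, Lemma~\ref{lemma:g}(c) and induction on \(k\), all steps are admissible and
\[
    X\bigl(\cI_j^k(t)\bigr)=F_k(a_j,\dots,a_{j+k}).
\]
The function \(\psi(z)=F_n(a-z\one)\) is holomorphic and bounded by \(1/8\) on \(|z|<\varrho\). By the last assertion of Lemma~\ref{lemma:tableau}, it vanishes at \(a_0,\dots,a_n\). Divide it by the Blaschke product \(\prod_j\varrho(z-a_j)/(\varrho^2-a_jz)\). The maximum principle gives
\[
    \norm{X(\GIDER_n(t))}=\norm{\psi(0)}\le\frac18\prod_{j=0}^n\frac{|a_j|}{\varrho}.
\]
The result follows from \eqref{eq:distance}.
\end{proof}

\begin{remark}[Equally spaced nodes]
The choice \(t_j=t_0+jh\), \(H=nh\), gives the estimate of \cite[Theorem~5.4]{LeungGrassmann}, now with a constant that depends only on \(n\) and \(\Lambda\). The exponent \(n+1\) cannot be raised. Indeed, for a curve that moves along one geodesic with variable speed, the recursion reduces to scalar polynomial interpolation of the arclength.
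\end{remark}

\section{Order Reduction}\label{sec:reduction}

We now show that the Askey--Wilson condition is necessary. Let \(n\ge4\). Fix a \emph{pattern} \(s=(s_0,\dots,s_n)\) with \(s_0<\dots<s_n\), and a relative target \(\sigma\in\bR\setminus\{s_0,\dots,s_n\}\). We keep the target \(t\) fixed and use the nodes
\begin{equation}\label{eq:scaled}
    t_j=t+hb_j,\qquad b_j=s_j-\sigma,\qquad h\downarrow0.
\end{equation}
The geodesic parameters \(\lambda_j^k=-b_j/(b_{j+k}-b_j)\) are then independent of \(h\). Constants in this section may depend on \(s\), \(\sigma\) and the curve.

The curvature tensor \(R\) is normalized so that \(\langle R(w,v)v,w\rangle\) is the sectional curvature for orthonormal \(v,w\). For \(m\ge3\), the manifold \(\Gr(r,m)\) contains a totally geodesic real projective plane of curvature one. Thus there are tangent vectors with \(R(w,v)v\ne0\).

\subsection{The Cubic Term of the Recursion}

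We work in normal coordinates at \(\gamma(t)\). Let \(G(x,y;\lambda)\) be the coordinate form of a geodesic step. Let \(\Phi(x_0,\dots,x_n)\) be the coordinate form of \(\GIDER_n(t)\), as a function of the coordinates of the data. For fixed parameters, both maps are defined and smooth near the origin.

\begin{lemma}[Cubic expansion of a step]\label{lemma:cubicstep}
Fix \(\lambda\in\bR\), and let \(d=y-x\) and \(\varepsilon=|x|+|y|\). On any smooth Riemannian manifold,
\[
    G(x,y;\lambda)=x+\lambda d+\tfrac13\lambda(1-\lambda)R(x,d)d+\mathcal{O}(\varepsilon^4).
\]
On \(\Gr(r,m)\) the remainder is \(\mathcal{O}(\varepsilon^5)\).
\end{lemma}

\begin{proof}
In normal coordinates, the squared length of a vector \(d\) at the point \(z\) is
\[
    |d|^2-\tfrac13\langle R(z,d)d,z\rangle+\mathcal{O}(|z|^3|d|^2).
\]
The geodesic equation is therefore \(\ddot z=-\frac23R(z,\dot z)\dot z+\mathcal{O}(|z|^2|\dot z|^2)\). For the geodesic with \(z(0)=x\) and \(z(1)=y\), both \(z\) and \(\dot z\) are \(\mathcal{O}(\varepsilon)\) on bounded intervals. Hence \(\ddot z=\mathcal{O}(\varepsilon^3)\), which gives \(z(u)=x+ud+\mathcal{O}(\varepsilon^3)\) and \(\dot z=d+\mathcal{O}(\varepsilon^3)\). As \(R(d,d)=0\), it follows that \(\ddot z=-\frac23R(x,d)d+\mathcal{O}(\varepsilon^4)\). Integrating with the two boundary values proves the expansion. On \(\Gr(r,m)\), the geodesic symmetry \(x\mapsto-x\) is an isometry. Thus \(G\) is odd in \((x,y)\) and has no quartic term.
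\end{proof}

Consequently \(\Phi=\Phi_1+\Phi_3+\cdots\), where \(\Phi_1\) is Euclidean polynomial interpolation, \(\Phi_3\) is homogeneous and cubic, and the remainder has the order given in the lemma. For a function \(c\), we abbreviate \(\Phi_3(c(b_0),\dots,c(b_n))\) to \(\Phi_3(c)\).

To describe \(\Phi_3\), we use a divided-difference table that starts at level one. For a function \(\varphi(\xi,\eta)\), put
\begin{equation}\label{eq:L}
    \varphi_j^1=\varphi(b_j,b_{j+1}),\qquad
    \varphi_j^k=\frac{\varphi_{j+1}^{k-1}-\varphi_j^{k-1}}{b_{j+k}-b_j}\quad(2\le k\le n),\qquad
    \cL\varphi=\varphi_0^n.
\end{equation}
Then \(\cL\varphi=\sum_{j=0}^{n-1}\nu_j\varphi(b_j,b_{j+1})\), where \(\nu_{n-1}=\prod_{k=2}^n(b_n-b_{n-k})^{-1}\ne0\). If \(\varphi(\xi,\eta)=f[\xi,\eta]\), then \(\cL\varphi=f[b_0,\dots,b_n]\). We also put \(\omega=\prod_{j=0}^n(\sigma-s_j)\ne0\).

\begin{lemma}[Cubic term of the recursion]\label{lemma:cubic}
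If \(c\) takes values in the tangent space and \(c(0)=0\), then
\begin{equation}\label{eq:cubic}
    \Phi_3(c)=\frac\omega3\,\cL\Bigl(\xi\eta\,R\bigl(c[0,\xi,\eta],c[\xi,\eta]\bigr)c[\xi,\eta]\Bigr)+Q(c),
\end{equation}
where \(Q(c)\) is a homogeneous cubic polynomial in the vectors \(c[0,b_j,b_{j+1}]\), \(0\le j<n\).
\end{lemma}

\begin{proof}
Let \(U_j^k\) and \(C_j^k\) be the linear and cubic parts of the tableau entry \((j,k)\). Then \(U_j^0=c(b_j)\) and \(C_j^0=0\). With \(\lambda=\lambda_j^k\) and \(D=U_{j+1}^{k-1}-U_j^{k-1}\), Lemma~\ref{lemma:cubicstep} gives
\[
    U_j^k=U_j^{k-1}+\lambda D,\qquad
    C_j^k=(1-\lambda)C_j^{k-1}+\lambda C_{j+1}^{k-1}+\tfrac13\lambda(1-\lambda)R(U_j^k,D)D.
\]
At level one, with \((\xi,\eta)=(b_j,b_{j+1})\), we have
\[
    U_j^1=-\xi\eta\,c[0,\xi,\eta],\qquad
    D=(\eta-\xi)c[\xi,\eta],\qquad
    \lambda(1-\lambda)=-\frac{\xi\eta}{(\eta-\xi)^2}.
\]
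Hence \(C_j^1=\frac13b_jb_{j+1}\varphi(b_j,b_{j+1})\), where \(\varphi\) is the argument of \(\cL\) in \eqref{eq:cubic}. Put \(\omega_j^k=\prod_{i=j}^{j+k}(-b_i)\), so that \(\omega_j^1=b_jb_{j+1}\) and \(\omega_0^n=\omega\). For \(k\ge2\),
\[
    (1-\lambda)\,\omega_j^{k-1}\varphi_j^{k-1}+\lambda\,\omega_{j+1}^{k-1}\varphi_{j+1}^{k-1}=\omega_j^k\varphi_j^k.
\]
The curvature terms created at level one therefore contribute \(\frac13\omega\cL\varphi\) to \(C_0^n\). Those created at levels \(k\ge2\) involve only linear combinations of the \(U_j^1\). Their total contribution is \(Q(c)\).
\end{proof}

\subsection{The Fourth-Order Error}

Define a rational function \(\kappa(s)=\kappa_0^n\) of the pattern by
\[
    \kappa_j^3=\frac{s_{j+2}-s_{j+1}}{s_{j+3}-s_j},\qquad
    \kappa_j^k=\frac{\kappa_{j+1}^{k-1}-\kappa_j^{k-1}}{s_{j+k}-s_j}\quad(4\le k\le n).
\]

\begin{thm}[Leading error at general nodes]\label{thm:four}
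Let \(n\ge4\), let \(\gamma\) be a \(C^5\) curve in \(\Gr(r,m)\) near \(t\), and use the nodes \eqref{eq:scaled}. Let \(v=\dot\gamma(t)\) and \(w=\nabla_{\dot\gamma}\dot\gamma(t)\). As \(h\downarrow0\),
\[
    \Log_{\gamma(t)}\GIDER_n(t)
    =\frac{h^4}6\,\kappa(s)\prod_{j=0}^n(\sigma-s_j)\;R(w,v)v+\mathcal{O}(h^5).
\]
\end{thm}

\begin{proof}
Put \(c(z)=\Log_{\gamma(t)}\gamma(t+hz)\). The data \(c(b_j)\) are \(\mathcal{O}(h)\), so the terms beyond \(\Phi_3\) are \(\mathcal{O}(h^5)\). Since \(n\ge4\), polynomial interpolation reproduces the quartic Taylor polynomial of \(c\), which vanishes at \(0\). Thus \(\Phi_1=\mathcal{O}(h^5)\). Moreover,
\[
    c[\xi,\eta]=hv+\mathcal{O}(h^2),\qquad
    c[0,\xi,\eta]=\tfrac12h^2w+\mathcal{O}(h^3).
\]
Lemma~\ref{lemma:cubic} now gives \(Q(c)=\mathcal{O}(h^6)\) and \(\Phi_3(c)=\frac16h^4\omega\,\cL(\xi\eta)R(w,v)v+\mathcal{O}(h^5)\). For \(\varphi=\xi\eta\), the table \eqref{eq:L} has \(\varphi_j^2=b_{j+1}\), and hence \(\varphi_j^3=\kappa_j^3\). Therefore \(\cL(\xi\eta)=\kappa(s)\).
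\end{proof}

\begin{cor}[Generic order four]\label{cor:generic}
Let \(n\ge4\) and \(m\ge3\). The increasing patterns with \(\kappa(s)\ne0\) form an open dense set of full measure. For such a pattern, any non-nodal \(\sigma\), and any \(C^5\) curve with \(R(w,v)v\ne0\) at \(t\), the error of \(\GIDER_n(t)\) divided by \(h^4\) tends to a positive limit.
\end{cor}

\begin{proof}
For \(s=(0,1,\dots,n-1,n+\delta)\) with \(\delta>-1\), all \(\kappa_j^3\) equal \(1/3\), except for the last, which is \(1/(3+\delta)\). Hence
\[
    \kappa(s)=-\frac{\delta}{3\prod_{k=3}^n(k+\delta)}.
\]
The rational function \(\kappa\) is thus not identically zero, and its zero set is closed and null. The last assertion is Theorem~\ref{thm:four}.
\end{proof}

\begin{remark}[A stencil from the literature]
The nodes \((100,120,130,160,170,200)\) are used in \cite[Table~1]{Mosquera}. Their values \(\kappa_j^3\) are \(\frac16,\frac35,\frac17\), so \(\kappa_0^4>0>\kappa_1^4\) and \(\kappa<0\). Under scaling, this pattern has worst-case order four instead of six.
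\end{remark}

\begin{remark}[Role of the spacing]
The induction in \cite[Lemma~5.2]{LeungGrassmann} appeals to two facts: the geodesic parameters are independent of \(h\), and the two inputs of each step differ by \(\mathcal{O}(h)\). Both hold for every fixed pattern. By Corollary~\ref{cor:generic}, they cannot alone imply order \(n+1\). The proof of Theorem~\ref{thm:accuracy} does not use that lemma.
\end{remark}

\subsection{Classification of the Patterns of Full Order}

The condition \(\kappa(s)=0\) removes only the fourth-order term. The next two lemmas extract further conditions from \(\Phi_3\) and solve them.

\begin{lemma}[Order conditions]\label{lemma:conditions}
Let \(n\ge4\) and \(m\ge3\). Suppose that, with the nodes \eqref{eq:scaled}, the error at \(t\) is \(o(h^n)\) for every real-analytic curve. Then \(\cL\) annihilates all symmetric polynomials in \((\xi,\eta)\) of degree at most \(n-2\).
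\end{lemma}

\begin{proof}
Choose a point \(\cY_\ast\) and tangent vectors \(v,w\) there with \(R(w,v)v\ne0\). Let \(c\) be a polynomial with values in that tangent space and \(c(0)=0\). Apply the hypothesis to the curves \(\gamma(t+z)=\Exp_{\cY_\ast}(\varepsilon c(z))\). The map
\[
    (\varepsilon,h)\mapsto\Phi\bigl(\varepsilon c(hb_0),\dots,\varepsilon c(hb_n)\bigr)
\]
is smooth near \((0,0)\), and it is \(o(h^n)\) for each small fixed \(\varepsilon\). Its \(h\)-derivatives of orders \(0,\dots,n\) therefore vanish at \(h=0\). Differentiating three times in \(\varepsilon\) at \(\varepsilon=0\), we find that
\begin{equation}\label{eq:divisible}
    \text{the polynomial }h\mapsto\Phi_3\bigl(c(h\,\cdot)\bigr)\text{ is divisible by }h^{n+1}.
\end{equation}

Let \(\chi_i=\sum_{l=0}^i\xi^l\eta^{i-l}\) for \(i\ge0\), and let \(\chi_{-1}=0\). For integers \(i,j\ge0\) and real parameters \(\tau,\alpha,\beta\), take
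\[
    c(z)=\tau zv+\alpha z^{i+2}v+\beta z^{j+2}w.
\]
Then
\[
    c[\xi,\eta]=(\tau+\alpha\chi_{i+1})v+\beta\chi_{j+1}w,\qquad
    c[0,\xi,\eta]=\alpha\chi_iv+\beta\chi_jw.
\]
In particular, \(Q(c)\) does not depend on \(\tau\). The part of \(R(c[0,\xi,\eta],c[\xi,\eta])c[\xi,\eta]\) that is linear in \(\beta\) equals
\[
    \beta\,(\tau+\alpha\chi_{i+1})\bigl(\tau\chi_j+\alpha(\chi_{i+1}\chi_j-\chi_i\chi_{j+1})\bigr)R(w,v)v.
\]
Replacing \(c\) by \(c(h\,\cdot)\) multiplies \(\tau^2\beta\) by \(h^{j+4}\), and \(\tau\alpha\beta\) by \(h^{i+j+5}\). We compare the coefficients of these two monomials in \eqref{eq:cubic} and use \eqref{eq:divisible}. This gives
\begin{align*}
    \cL(\xi\eta\,\chi_j)&=0&&\text{if }j\le n-4,\\
    \cL\bigl(\xi\eta\,(2\chi_{i+1}\chi_j-\chi_i\chi_{j+1})\bigr)&=0&&\text{if }i+j+1\le n-4.
\end{align*}
The second equation also holds with \(i\) and \(j\) exchanged, and the two versions together imply \(\cL(\xi\eta\,\chi_{i+1}\chi_j)=0\). Since \(\chi_0=1\), we have shown that
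\begin{equation}\label{eq:products}
    \cL(\xi\eta\,\chi_i\chi_j)=0\qquad(i,j\ge0,\ i+j\le n-4).
\end{equation}

The symmetric homogeneous polynomials of degree \(N\) have the basis \((\xi\eta)^i\chi_{N-2i}\), \(0\le i\le N/2\). Also,
\[
    (\xi\eta)^i\chi_{j-i}=\chi_i\chi_j-\chi_{i-1}\chi_{j+1}\qquad(0\le i\le j),
\]
as one checks from \(\chi_i=(\xi^{i+1}-\eta^{i+1})/(\xi-\eta)\). By \eqref{eq:products}, \(\cL\) therefore annihilates \(\xi\eta\) times any symmetric polynomial of degree at most \(n-4\). It remains to treat \(\chi_N\) for \(N\le n-2\). But \(\cL\chi_N\) is a divided difference of order \(n\) of \(z^{N+1}\), and so it is zero.
\end{proof}

\begin{lemma}[Conic criterion]\label{lemma:conic}
Let \(n\ge4\). If \(\cL\) annihilates all symmetric polynomials of degree at most \(n-2\), then \(s\) is an Askey--Wilson stencil.
\end{lemma}

\begin{proof}
The \(n\) numbers \(u_j=b_j+b_{j+1}\) are distinct. The weights of \(\cL\) satisfy \(\sum_j\nu_ju_j^i=0\) for \(0\le i\le n-2\), and they are not all zero. Hence there is a \(\nu\ne0\) such that
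\[
    \sum_j\nu_jf(u_j)=\nu\,f[u_0,\dots,u_{n-1}]\qquad\text{for every }f.
\]
Let \(\Pi\) be the polynomial of degree at most \(n-1\) with \(\Pi(u_j)=b_jb_{j+1}\). Suppose that its degree \(N\) is at least three, and put \(i=n-1-N\le n-4\). Then \(u^i\Pi(u)\) has degree exactly \(n-1\), so
\[
    \cL\bigl((\xi+\eta)^i\xi\eta\bigr)=\nu\,(u^i\Pi)[u_0,\dots,u_{n-1}]\ne0.
\]
This contradicts the hypothesis. Thus there are constants \(A,B,C\) with
\[
    b_jb_{j+1}=Au_j^2+Bu_j+C,\qquad0\le j\le n-1.
\]
Subtract consecutive equations and divide by \(u_j-u_{j-1}=b_{j+1}-b_{j-1}\). The result is
\[
    b_j=A(b_{j-1}+2b_j+b_{j+1})+B,\qquad1\le j\le n-1.
\]
Subtracting once more gives
\[
    b_{j+2}-b_{j+1}=A\bigl((b_{j+3}-b_j)+(b_{j+2}-b_{j+1})\bigr),\qquad0\le j\le n-3.
\]
Hence \(A\ne0\), and \(s\) satisfies \eqref{eq:AW} with \(\mu=A^{-1}-1\).
\end{proof}

\begin{thm}[Classification]\label{thm:classification}
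Let \(n\ge4\), \(m\ge3\), and \(s_0<\dots<s_n\). The following statements about \(\GIDER_n\) on \(\Gr(r,m)\) are equivalent.
\begin{enumerate}[(i)]
\item The ratio \((s_{j+3}-s_j)/(s_{j+2}-s_{j+1})\) is the same for all \(0\le j\le n-3\).
\item For every \(C^{n+1}\) curve \(\gamma\) on a compact interval, there are \(C,h_0>0\) such that
\[
    d_{\Gr}\bigl(\gamma(t),\GIDER_n(t)\bigr)\le Ch^{n+1}
\]
for all \(0<h<h_0\), all stencils \(t_j=t_\ast+hs_j\) in the interval, and all \(t\in[t_0,t_n]\).
\item There is a \(\sigma\notin\{s_0,\dots,s_n\}\) such that, with the nodes \eqref{eq:scaled}, the error at \(t\) is \(o(h^n)\) for every real-analytic curve.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:accuracy}, with \(H=h(s_n-s_0)\), shows that (i) implies (ii). Any \(\sigma\in(s_0,s_1)\) shows that (ii) implies (iii). Lemmas~\ref{lemma:conditions} and~\ref{lemma:conic} show that (iii) implies (i).
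\end{proof}

The matrix formulas were needed for explicit constants and low regularity. For smooth curves, the classification does not depend on them.

\begin{prop}[General manifolds]\label{prop:general}
Let \(M\) be a smooth Riemannian manifold whose curvature does not vanish identically. Let \(n\ge4\), let \(s\) be an increasing pattern, and let \(\sigma\) be non-nodal. With the nodes \eqref{eq:scaled}, the geodesic Neville recursion on \(M\) has error \(\mathcal{O}(h^{n+1})\) at \(t\) for every \(C^\infty\) curve if and only if \(s\) is an Askey--Wilson stencil.
\end{prop}

\begin{proof}
The proofs of Lemmas~\ref{lemma:cubic} and~\ref{lemma:conditions} use only the general part of Lemma~\ref{lemma:cubicstep}, smooth test curves, and one pair of vectors with \(R(w,v)v\ne0\). With Lemma~\ref{lemma:conic}, they prove necessity.

For sufficiency, write \(G(x,y;\lambda)=\mathsf E(x,\lambda\mathsf D(x,y))\), where \(\mathsf E\) and \(\mathsf D\) are the smooth coordinate forms of \(\Exp\) and \(\Log\). We repeat the construction of Lemma~\ref{lemma:tableau} for smooth germs at the origin of the real part of \(V_k\), starting from \(F_0(z)=\Log_{\gamma(t)}\gamma(t+z)\). As before, \(\mathsf D(x(\ell),y(\ell))\) vanishes on the hyperplane \(\ell_k=\ell_0\). By Hadamard's lemma it equals \((\ell_k-\ell_0)W(\ell)\) with \(W\) smooth. Set \(F_k=\mathsf E(x,-\ell_0W)\). This germ is smooth, vanishes at \(0\), and satisfies \eqref{eq:Frec} with \(G\) in place of \(g\). The identities of Lemma~\ref{lemma:g}(a) hold for \(G\), so the symmetry and the vanishing property carry over.

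With \(b=(b_0,\dots,b_n)\), the function \(\psi(z)=F_n(hb-z\one)\) vanishes at \(hb_0,\dots,hb_n\). Its \((n+1)\)-st derivative is bounded near \(0\), uniformly for small \(h\). The polynomial interpolation remainder gives \(\psi(0)=\mathcal{O}(h^{n+1})\), and \(\psi(0)\) is the error in normal coordinates.
\end{proof}

\section{AIDER: Geodesic Aitken Interpolation}\label{sec:aitken}

A Neville step combines the values built on \((t_j,\dots,t_{j+k-1})\) and on \((t_{j+1},\dots,t_{j+k})\). When \(t_{j+k}=t_j\), these lists differ by a cyclic permutation, and geodesic interpolants need not be invariant under such a permutation. Aitken's algorithm \cite{Aitken} instead combines two lists that differ only in their last entry. They become identical when the denominator vanishes, so no symmetry is required.

\begin{definition}[\(\AIDER_n\)]
Let \(t_0,\dots,t_n\) be distinct, in any order. Starting from \(\cA_j^0(t)=\cY_j\), form
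\[
    \cA_j^{k+1}(t)=\GLERP\Bigl(\cA_k^k(t),\cA_j^k(t);\frac{t-t_k}{t_j-t_k}\Bigr),
    \qquad0\le k<j\le n.
\]
The interpolant is \(\AIDER_n(t)=\cA_n^n(t)\).
\end{definition}

Like \(\GIDER_n\), this recursion is basis-invariant and uses \(n(n+1)/2\) geodesic steps. Despite its name, the Neville--Aitken algorithm of \cite{Mosquera} is the recursion of Section~\ref{sec:gider} and not this one.

\begin{thm}[Accuracy of \(\AIDER_n\)]\label{thm:aitken}
Let \(t_0,\dots,t_n\) be arbitrary distinct nodes, and let Assumption~\ref{assump:regularity} hold. If \(128\Lambda H\le1\), then every step of the recursion is admissible and
\[
    d_{\Gr}\bigl(\gamma(t),\AIDER_n(t)\bigr)
    \le\prod_{j=0}^n\bigl(80\Lambda|t-t_j|\bigr)
    \le(80\Lambda H)^{n+1}.
\]
In particular, \(\AIDER_n(t_j)=\cY_j\) for every \(j\).
\end{thm}

\begin{proof}
Put \(\delta_k=|a_k|/\rho=16\Lambda|t-t_k|\), so that \(\delta_k\le1/8\). Let \(p_0=p\) be the polynomial of Lemma~\ref{lemma:model}, and define
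\begin{equation}\label{eq:schur}
    p_{k+1}(z)=g\Bigl(p_k(a_k),p_k(z);\frac{-a_k}{z-a_k}\Bigr),\qquad0\le k<n.
\end{equation}
We claim that each \(p_k\) is holomorphic on \(|z|<\rho\) and continuous on the closed disk, that \(p_k(0)=0\), and that \(M_k=\max_{|z|\le\rho}\norm{p_k(z)}\) satisfies
\begin{equation}\label{eq:Mk}
    M_k\le\frac18\prod_{j<k}(5\delta_j)\le\frac18.
\end{equation}

This holds for \(k=0\). Assume it for some \(k<n\). The function \(\Delta(p_k(a_k),p_k(z))\) vanishes at \(z=a_k\), so the singularity in \eqref{eq:schur} is removable. If \(a_k\ne0\), the parameter in \eqref{eq:schur} equals one at \(z=0\), and thus \(p_{k+1}(0)=p_k(0)=0\). If \(a_k=0\), then \(p_{k+1}\) is identically zero.

The Schwarz lemma gives \(\norm{p_k(a_k)}\le\delta_kM_k\). On the circle \(|z|=\rho\), it follows that
\[
    \Bigl|\frac{a_k}{z-a_k}\Bigr|\,\norm{p_k(z)-p_k(a_k)}
    \le\frac{\delta_k}{1-\delta_k}(1+\delta_k)M_k
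    \le\frac97\delta_kM_k<\frac14.
\]
By Lemma~\ref{lemma:g}(b) and the maximum principle,
\[
    M_{k+1}\le\Bigl(1+\frac{27}7\Bigr)\delta_kM_k\le5\delta_kM_k.
\]
This proves the claim.

Lemma~\ref{lemma:g}(c), \eqref{eq:Mk} and induction on \(k\) show that all steps are admissible and that \(X(\cA_j^k(t))=p_k(a_j)\) for \(j\ge k\). One more application of the Schwarz lemma gives
\[
    \norm{X(\AIDER_n(t))}=\norm{p_n(a_n)}\le\delta_nM_n\le\prod_{j=0}^n(5\delta_j).
\]
The theorem follows from \eqref{eq:distance}.
\end{proof}

\begin{cor}[Geometric convergence]\label{cor:geometric}
Let \(\gamma\) be real-analytic on a compact interval. There is an \(H_0>0\) such that, for every subinterval \(J\) of length at most \(H_0\), every \(n\ge1\), and all distinct nodes \(t_0,\dots,t_n\in J\),
\[
    \max_{t\in J}d_{\Gr}\bigl(\gamma(t),\AIDER_n(t)\bigr)\le(5/8)^{n+1}.
\]
\end{cor}

\begin{proof}
By Cauchy's estimates, a single \(\Lambda\) satisfies Assumption~\ref{assump:regularity} for all \(n\). Take \(H_0=1/(128\Lambda)\).
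\end{proof}

\section{Comparison of the Two Recursions}\label{sec:comparison}

Table~\ref{tab:comparison} places the results beside the earlier theorem. In a vector space its four rows would all have order \(n+1\). The loss in the third row comes from the curvature term created by the first level of geodesic steps, which the later Neville steps fail to cancel.

\begin{table}[ht]
\centering
\caption{Worst-case local order for smooth curves on \(\Gr(r,m)\), with \(n\ge4\) and \(m\ge3\).}
\label{tab:comparison}
\small
\begin{tabular}{lllll}
\toprule
Method&Nodes&Order&Error bound&Reference\\
\midrule
\(\GIDER_n\)&equally spaced&\(n+1\)&\(Ch^{n+1}\)&\cite{LeungGrassmann}\\
\(\GIDER_n\)&Askey--Wilson&\(n+1\)&\(\prod_j(K_n\Lambda|t-t_j|)\)&Theorem~\ref{thm:accuracy}\\
\(\GIDER_n\)&almost every fixed pattern&\(4\)&\(Ch^4\), sharp&Theorem~\ref{thm:four}, Corollary~\ref{cor:generic}\\
\(\AIDER_n\)&arbitrary distinct&\(n+1\)&\(\prod_j(80\Lambda|t-t_j|)\)&Theorem~\ref{thm:aitken}\\
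\bottomrule
\end{tabular}
\end{table}

The Aitken recursion matches the order of tangent-space interpolation without requiring a reference subspace. Its value may depend on the ordering of the nodes, although the bound does not. By contrast, \(\GIDER_n\) is unchanged when the nodes are reversed. All estimates concern exact data and exact arithmetic, and the numerical constants have not been optimized.

\section{Conclusion}\label{sec:conclusion}

Equal spacing is one case of the condition under which geodesic Neville interpolation has full order. For \(n\ge4\) on a Grassmannian of dimension at least two, a fixed increasing pattern has order \(n+1\) exactly when it is an Askey--Wilson stencil, and almost every pattern has order four. The geodesic Aitken recursion attains order \(n+1\) at all distinct nodes with the same number of geodesic steps, and it converges geometrically for analytic curves on short intervals.

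Two questions remain open here. The constant \(K_n\) grows with \(n\), so Theorem~\ref{thm:accuracy} does not decide whether \(\GIDER_n\) converges as \(n\to\infty\) at Chebyshev points of a fixed interval. Also, for patterns with \(\kappa(s)=0\) that are not Askey--Wilson stencils, our results place the order between \(5\) and \(n\) without determining it in general.

\end{document}
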